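# Query-Level Stability When the Judgments Decide the Size of a Query

Claude

*Autonomous unpublished manuscript*

**Abstract**

Query-level theory of learning to rank assumes that the number of associates collected for a query does not react to their labels. We ask what a stable algorithm can achieve when this number is an unknown stopping time and the associates are stored, as usual, as an unordered set. Let $r$ be the number of queries, $\tau$ the stability coefficient, and $h$ the average gain from giving each query its own ranker. If sizes have a bounded moment of order $\alpha\ge1$, the minimax excess query-level risk for convex Lipschitz losses is of order

$$r^{-1/2}+(r\tau)^{-\frac{2\alpha-1}{2\alpha}}+h^{\frac{2\alpha-1}{2\alpha+1}}.$$

Without stopping it is $r^{-1/2}+(r\tau)^{-1}$. The new rate is attained by a convex program whose two extremes are IRSVM and Ranking SVM. No SVM that merely weights queries by their sizes attains it in general.

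## 1. Introduction

In learning to rank, each training query comes with a set of *associates*: labelled documents, pairs or lists. Lan et al. (2008) modelled such data in two layers and introduced query-level stability, which bounds the effect of deleting one query. They compared Ranking SVM, which pools all pairs, with IRSVM, which divides the loss of each query by its number of pairs. Their analysis favours IRSVM because that number, the *size* of the query, varies.

They treat the size as a random variable with a mean and a variance, but do not ask how it is determined. It may be determined by the labels. An assessor may go on while the judgments conflict, and a user may leave after a good result. Once the associates are pooled or sorted, the order of judging is lost. The average over a query is then biased. Pooling removes this bias, but it is less stable and overweights large queries.

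This paper determines the best possible compromise. For sizes of bounded variance, the optimal excess risk is of order

$$r^{-1/2}+(r\tau)^{-3/4}+h^{3/5}.$$

Thus an arbitrarily small disagreement between queries rules out consistent learning. Even when one ranker is optimal for every query, accuracy $r^{-1/2}$ requires $\tau$ of order at least $r^{-1/3}$, whereas $r^{-1/2}$ suffices without stopping. If only the mean size is bounded, accuracy $r^{-1/2}$ is incompatible with $\tau\to0$.

The paper makes four contributions. (1) The two-layer formulation is extended to stopped queries. (2) A dimension-free upper bound is proved for all convex Lipschitz losses. (3) Matching lower bounds are proved, by constructing stopping rules that hide the sign of the best ranker. (4) Ranking SVM, IRSVM and all size-weighted SVMs are shown to be suboptimal.

## 2. Previous Work

### 2.1. Stability and Query-level Analysis

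Lan et al. (2008) build on the uniform stability of Bousquet and Elisseeff (2002). Query-level bounds were developed further by Chen et al. (2010) and Tewari and Chaudhuri (2015). Tail bounds under uniform stability were sharpened by Feldman and Vondrák (2019), and are now known up to constants (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026). These results control an empirical risk that is unbiased for each fixed ranker. Stopping destroys that property.

### 2.2. Random Sample Sizes

Stopped sums obey Wald's identity, while stopped averages are biased. Molenberghs et al. (2014) and Shin et al. (2019) study this bias. For a *known* stopping rule, conditioning the first observation on the unordered sample removes it (Blackwell, 1947). For sizes that depend only on the cluster, inverse-size weighting is the standard remedy (Williamson et al., 2003). We know of no earlier minimax theory for many unordered samples with unknown stopping rules under a stability constraint.

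### 2.3. Robust Aggregation of Groups

Our algorithm uses known ingredients. Infimal convolution of group losses with a norm is taken from Duan and Wang (2023). Zhao et al. (2024) combine a Huber loss with capped size weights. Both papers take sizes as fixed. What is new here is the analysis under stopping and the proof of optimality.

## 3. Probabilistic Formulation with Stopped Queries

Let $\mathcal F$ be the closed unit ball of a separable Hilbert space. Write $z$ for an associate together with its ground truth. The associate-level loss $l(f;z)$ is convex and 1-Lipschitz in $f$ and measurable in $z$, with $l(0;z)$ bounded. After rescaling, this covers convex Lipschitz losses of the pointwise, pairwise and listwise kinds.

A *source* $\mathcal P$ draws a query $q\sim P_{\mathcal Q}$, associates $z_1,z_2,\dots$ i.i.d. from $D_q$, and an independent random seed $U$. The size $n$ is an almost surely finite stopping time: the event $\{n\le t\}$ is determined by $(q,U,z_1,\dots,z_t)$. The learner receives $r$ independent copies $S_1,\dots,S_r$ of the multiset $S=\{z_1,\dots,z_n\}$, and nothing else. Put

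$$L(f;q)=E_{z\sim D_q}l(f;z),\qquad \hat L(f;S)=\frac1n\sum_{z\in S}l(f;z),\qquad R(f)=E_qL(f;q).$$

Let $f^*$ minimize the query-level risk $R$ over $\mathcal F$. The *heterogeneity* of the source is $E\,h_q$, where

$$h_q=L(f^*;q)-\min_{f\in\mathcal F}L(f;q).$$

It vanishes when a single ranker is optimal for every query, even if the distributions $D_q$ differ.

**Definition 1** (Lan et al., 2008). *A deterministic algorithm with outputs in $\mathcal F$ has query-level stability $\tau$ if, for every training set of $r$ queries and every $z$, deleting one query changes the loss of the output at $z$ by at most $\tau$.*

Fix $\alpha\ge1$, an integer $n_0\ge1$, and $m>n_0^\alpha$. Let $\mathfrak P(h)$ consist of the sources with $n\ge n_0$, $En^\alpha\le m$, and heterogeneity at most $h$. Define

$$\mathcal E(r,\tau,h)=\inf_{\hat f\text{ with stability }\tau}\ \sup_{\mathcal P\in\mathfrak P(h)}\big(E\,R(\hat f)-R(f^*)\big).$$

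Throughout, $A$ denotes positive constants that depend only on $(\alpha,n_0,m)$ and may change from line to line.

**Theorem 1.** *Let $r\ge2$, $1/r\le\tau\le\infty$ and $0\le h\le1$, and put*

$$\varepsilon=r^{-1/2}+(r\tau)^{-\frac{2\alpha-1}{2\alpha}}+h^{\frac{2\alpha-1}{2\alpha+1}}.$$

*(a) For every loss as above, $\mathcal E(r,\tau,h)\le A\varepsilon$.*

*(b) For the pairwise hinge loss with a single feature, $\mathcal E(r,\tau,h)\ge\varepsilon/A$.*

Part (a) is proved in Section 4 and part (b) in Section 5.

## 4. Stability Theory for the Upper Bound

For $c\ge1$ and $\lambda>0$, define

$$F(f;S)=\inf_{g\in\mathcal F}\Big\{\min(n,c^2)\,\hat L(g;S)+c\|f-g\|\Big\},$$

$$\hat f=\arg\min_{f\in\mathcal F}\ \frac1r\sum_{i=1}^rF(f;S_i)+\lambda\|f\|^2.\tag{1}$$

For the hinge loss, $c=1$ gives IRSVM on $\mathcal F$. The limit $c\to\infty$ gives Ranking SVM, up to the normalization of $\lambda$.

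**Lemma 1.** *Algorithm (1) has query-level stability $c/(\lambda r)$. Replacing a query of size $n$ by one of size $n'$ moves $\hat f$ by at most $(n+n')/(2\lambda r)$.*

*Proof.* The function $F(\cdot;S)$ is convex and $c$-Lipschitz. If $n\le c$, it equals $n\hat L(\cdot;S)$ on $\mathcal F$. Hence it is always $\min(c,n)$-Lipschitz there.

Suppose two convex objectives, each with the penalty $\lambda\|f\|^2$ added, differ by a $G$-Lipschitz function. Adding their strong convexity inequalities shows that their minimizers satisfy $2\lambda\|f-f'\|^2\le G\|f-f'\|$. Take $G=2c/r$ for deletion and $G=(n+n')/r$ for replacement. □

The first associate of each query is an unbiased sample, but the learner cannot tell which associate it is. The next proof shows that (1) nevertheless almost minimizes the average loss on the first associates.

**Theorem 2.** *For a source in $\mathfrak P(h)$ with mean size $\mu$,*

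$$E\,R(\hat f)-R(f^*)\le\lambda+\frac{\mu}{\lambda r}+2\sqrt{\frac\mu r}+c^2h+4(4\alpha)^{2\alpha}m\,c^{1-2\alpha}.$$

*Proof.* We condition on the queries until the end of step 3.

1) *Linearize at the optimum of each query.*

Let $f_q$ minimize $L(\cdot;q)$ on $\mathcal F$. Some $d\in\partial L(f_q;q)$ satisfies $\langle d,g-f_q\rangle\ge0$ for all $g\in\mathcal F$. A subgradient of an expectation of convex Lipschitz functions is the expectation of a measurable selection of subgradients (Clarke, 1983, Theorem 2.7.2). So $d=E\,s(z)$ with $s(z)\in\partial l(f_q;z)$.

Put $\xi=s-d$. Then $E\xi=0$, $\|\xi\|\le2$, $E\|\xi\|^2\le1$, and

$$l(g;z)\ge l(f_q;z)+\langle\xi(z),g-f_q\rangle\qquad(g\in\mathcal F).$$

Let $b(z)\ge0$ be the slack in this inequality at $g=f^*$. Then $Eb=h_q$ and

$$l(g;z)-l(f^*;z)\ge\langle\xi(z),g-f^*\rangle-b(z).\tag{2}$$

2) *Compare a query with its first associate.*

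Define

$$M=\sum_{j=2}^n\xi(z_j),\qquad B=\sum_{2\le j\le\min(n,c^2)}b(z_j),\qquad V=\sqrt n+\|M\|,$$

$$\psi(f)=l(f;z_1)-l(f^*;z_1)+\langle M,f-f^*\rangle-B.$$

The function $\psi$ is $V$-Lipschitz, and $\psi\le2V$ on $\mathcal F$. We claim that for all $f\in\mathcal F$,

$$F(f;S)-F(f^*;S)\ge\psi(f)-4V\mathbf 1\{V>c\}.\tag{3}$$

If $V>c$, the left side is at least $-2c\ge-2V$, and (3) follows.

If $V\le c$, then $n\le c^2$. Summing (2) over $j=2,\dots,n$ gives $n\hat L(g;S)-n\hat L(f^*;S)\ge\psi(g)$. Since $\psi(g)+c\|f-g\|\ge\psi(f)$, we obtain $F(f;S)\ge n\hat L(f^*;S)+\psi(f)$. Also $F(f^*;S)\le n\hat L(f^*;S)$, which proves (3).

3) *Bound the error terms.*

Clearly $E[B\mid q]\le c^2h_q$. Because $n$ is a stopping time, $M$ is the final value of a square-integrable martingale, with

$$E[M\mid q]=0,\qquad E[\|M\|^2\mid q]\le E[n\mid q].$$

For $p\ge2$, the $L_p$ norm of a Hilbert-valued martingale is at most $p-1$ times that of its square function (Burkholder, 1988). Here the square function is at most $2\sqrt n$. Taking $p=2\alpha$ gives

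$$E[V\mathbf 1\{V>c\}\mid q]\le c^{1-2\alpha}E[V^{2\alpha}\mid q]\le(4\alpha)^{2\alpha}c^{1-2\alpha}E[n^\alpha\mid q].$$

Average (3) over the $r$ queries at $f=\hat f$. By (1), the left side is at most $\lambda$. The inner product term is at least $-2\|r^{-1}\sum_iM_i\|$, and the $M_i$ are independent and centred given the queries. Write $z_1^{(i)}$ for the first associate of query $i$. Taking expectations over the associates and then over the queries yields

$$E\,\frac1r\sum_il(\hat f;z_1^{(i)})-R(f^*)\le\lambda+2\sqrt{\frac\mu r}+c^2h+4(4\alpha)^{2\alpha}m\,c^{1-2\alpha}.\tag{4}$$

4) *Apply stability.*

Let $\hat f^{(i)}$ be trained with query $i$ replaced by an independent copy. It is independent of $z_1^{(i)}$, whose law is $\int D_q\,P_{\mathcal Q}(dq)$. Hence $E\,l(\hat f^{(i)};z_1^{(i)})=E\,R(\hat f)$. Lemma 1 gives $E\|\hat f^{(i)}-\hat f\|\le\mu/(\lambda r)$. Together with (4), this proves the theorem. □

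*Proof of Theorem 1(a).* Choose

$$c=\min\{(r\tau)^{1/(2\alpha)},\ h^{-1/(2\alpha+1)},\ \sqrt r\},\qquad\lambda=c^{1-2\alpha}+r^{-1/2}.$$

The stability coefficient is at most $c^{2\alpha}/r\le\tau$. Moreover, $c^2h\le c^{1-2\alpha}\le\varepsilon$ and $\mu\le m^{1/\alpha}$. Apply Theorem 2. □

## 5. Lower Bounds

Let every pair have feature difference 1, so that an associate is just a label $y=\pm1$. On $\mathcal F=[-1,1]$ the hinge loss is $1-yf$. Call $a_q=E[y\mid q]$ the *bias* of a query, and call the query *fair* if $a_q=0$.

With $\bar a=Ea_q$ we have $R(f)=1-\bar af$. If $\bar a>0$, then $f^*=1$ and the heterogeneity is $2E\max(-a_q,0)$.

Put $X_t=y_1+\dots+y_t$. Observing $S$ amounts to observing $(n,X_n)$, whose law we denote by $\pi$. Flipping all labels gives the *mirror source*. It has the same sizes and heterogeneity, and its observation law is $\check\pi(t,x)=\pi(t,-x)$.

### 5.1. Three Lemmas

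**Lemma 2.** *Let $\bar a>0$. Suppose that $\mathrm{TV}(\pi^{\otimes r},\check\pi^{\otimes r})\le\frac12$, or that $r\tau\,\mathrm{TV}(\pi,\check\pi)\le\frac12$. Then every algorithm with stability $\tau$ has expected excess risk at least $\bar a/2$ on the source or on its mirror.*

*Proof.* Let $\Delta$ be the expected output under the source minus that under the mirror. The two excess risks sum to $\bar a(2-\Delta)$. The first condition gives $\Delta\le1$ directly. Under the second, couple the samples query by query so that on average $r\,\mathrm{TV}(\pi,\check\pi)$ queries differ. Each replacement moves the output by at most $2\tau$, so again $\Delta\le1$. □

Give every query size $n_0$ and bias $1/(4\sqrt{n_0r})$. The Kullback–Leibler divergence between the two sample laws is at most $3/16$. Pinsker's inequality and Lemma 2 give

$$\mathcal E(r,\tau,0)\ge r^{-1/2}/A.\tag{5}$$

For the other two terms, we hide the asymmetry of $\pi$ by prolonging fair queries. This changes neither the risk nor the heterogeneity. The construction is a mirror version of the filling scheme (Rost, 1971) and of maximal coupling (Griffeath, 1975).

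Write $(\Pi w)(x)=\frac12(w(x-1)+w(x+1))$.

**Lemma 3.** *Let a source have observation law $\pi_0$, and put $\nu=\pi_0-\check\pi_0$. Suppose that, for each $(t,x)$, the probability that a query is fair and ends at $(t,x)$ is at least $\nu(t,x)_+$. Define $w_0=0$ and $w_t=\Pi w_{t-1}+\nu(t,\cdot)$. Then fair queries can be prolonged by a stopping rule, possibly an infinite one, so that for every $t$:*

*(i) the probability of ending at $(t,x)$ is even in $x$;*

*(ii) the probability that the old size is at most $t$, the new size exceeds $t$, and $X_t=x$ equals $w_t(x)_+$.*

*Proof.* We use induction on $t$. Among the fair queries due to end at $(t,x)$, release a randomly chosen mass $\nu(t,x)_+$. Including earlier releases, the released mass now at $x$ is $u(x)$, where

$$u=\Pi\big((w_{t-1})_+\big)+\nu(t,\cdot)_+.$$

Both $w_{t-1}$ and $\nu(t,\cdot)$ are odd, so $u(x)-u(-x)=w_t(x)$.

Stop each released query at $x$ with probability $\min(u(x),u(-x))/u(x)$. The mass that continues is $w_t(x)_+$. The total mass ending at $(t,x)$ is

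$$\min(\pi_0(t,x),\pi_0(t,-x))+\min(u(x),u(-x)),$$

which is even. All decisions use only the query, the past labels and the seed. □

To control the new sizes, we need to know how fast $w_t$ decays. Let $P_0$, $E_0$ and $\|\cdot\|_2$ refer to independent fair labels. Let $e_{j,t}$ be the elementary symmetric polynomial of degree $j$ in $y_1,\dots,y_t$. These are the classical Krawtchouk polynomials. For $0\le j\le t$ they form an orthogonal basis of the functions of $X_t$, with $\|e_{j,t}\|_2^2=\binom tj$.

**Lemma 4.** *Let $W$ be a function of $y_1,\dots,y_s$ that is orthogonal to $e_{j,s}$ for all $j<d$. Then for $t\ge s$,*

$$\|E_0[W\mid X_t]\|_2\le(s/t)^{d/2}\,\|E_0[W\mid X_s]\|_2.$$

*Proof.* By the Markov property we may replace $W$ by $E_0[W\mid X_s]$, which is a combination of the $e_{j,s}$ with $j\ge d$. Exchangeability gives $E_0[e_{j,s}\mid X_t]=\binom sj\binom tj^{-1}e_{j,t}$. The components therefore stay orthogonal, and the squared norm of component $j$ is multiplied by $\binom sj/\binom tj\le(s/t)^j$. □

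The likelihood ratio of bias $a$ against bias $0$ is

$$\Lambda_a(t)=\prod_{i\le t}(1+ay_i)=\sum_ja^je_{j,t}.$$

Let $\sigma$ be a bounded stopping time of the labels that is unchanged by flipping them. A mass $p$ of queries with bias $a$ and size $\sigma$ contributes to $w_t(x)$ the amount

$$p\,E_0\big[(\Lambda_a(\sigma)-\Lambda_{-a}(\sigma))\,\mathbf 1\{\sigma\le t,\ X_t=x\}\big].\tag{6}$$

Both constructions below use an integer $K\ge n_0$ and a *signal*. The signal is a mass

$$\theta=\gamma K^{1/2-\alpha}$$

of queries with bias 1 and size $n_0$. The small constant $\gamma>0$ is chosen last, and the constants $A$ in intermediate estimates do not depend on it.

By (6), for $t\ge n_0$ the signal contributes $E_0[W_0\mathbf 1\{X_t=x\}]$ to $w_t(x)$, where $W_0=\theta(\Lambda_1(n_0)-\Lambda_{-1}(n_0))$. Since $E_0W_0=0$, Lemma 4 gives

$$\|E_0[W_0\mid X_t]\|_2\le A\theta/\sqrt t\qquad(t\ge n_0).\tag{7}$$

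We also use the elementary bound

$$En^\alpha\le n_0^\alpha+A\sum_{t\ge n_0}t^{\alpha-1}P(n>t).\tag{8}$$

### 5.2. The Price of Stability

**Theorem 3.** *For $1/r\le\tau<\infty$, we have $\mathcal E(r,\tau,0)\ge(r\tau)^{-\frac{2\alpha-1}{2\alpha}}/A$.*

*Proof.* Take the signal, and let all other queries be fair with size $n_0$. For small $\gamma$ we have $(1-\theta)2^{-n_0}\ge\theta$, so Lemma 3 applies. Use its rule, but cut off at time $K$ every query that would continue. When $n_0=1$, a released query is simply judged until its labels tie or $K$ is reached.

The resulting source has $\bar a=\theta$ and heterogeneity zero. By Lemma 3(ii) and (7), $P(n>t)\le A\theta/\sqrt t$ for $n_0\le t<K$. Thus (8) gives $En^\alpha\le n_0^\alpha+A\gamma$, which is at most $m$ for small $\gamma$.

The observation law is an even measure plus the mass $(w_K)_+$ of the queries cut off. Hence

$$\mathrm{TV}(\pi,\check\pi)=\tfrac12\sum_x|w_K(x)|\le A\gamma K^{-\alpha}.$$

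Take $K=\max(n_0,\lceil(r\tau)^{1/\alpha}\rceil)$. For small $\gamma$, Lemma 2 gives excess risk at least $\theta/2$, which has the claimed order. □

### 5.3. The Price of Heterogeneity

To make $\pi$ exactly even we must drop the cut-off, but a tail of order $t^{-1/2}$ violates the moment bound. We therefore add a few slightly biased queries that cancel the slowly decaying components of $W_0$.

**Theorem 4.** *For $0<h\le1$, some source in $\mathfrak P(h)$ has $\pi=\check\pi$ and $\bar a\ge h^{\frac{2\alpha-1}{2\alpha+1}}/A$.*

*Proof.* Let $k=\lceil\alpha\rceil$. We choose a constant $C\ge1$ below, and take $K\ge K_0$ for a large constant $K_0\ge\max(n_0^2,4k^2)$. Put

$$a_i=\frac i{\sqrt K}\quad(1\le i\le k),\qquad\sigma=\min\big(K,\ \inf\{t:|X_t|\ge C\sqrt K\}\big).$$

Then $\sigma\ge n_0$, and

$$0\le\Lambda_{\pm a_i}(\sigma)\le e^{a_i|X_\sigma|}\le e^{k(C+1)}.\tag{9}$$

1) *Solve a linear system.*

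For $j=1,3,\dots,2k-1$ and $1\le i\le k$, let

$$G_{ji}=K^{-j/2}E_0[\Lambda_{a_i}(\sigma)\,e_{j,K}].$$

With $K$ in place of $\sigma$, this entry would be $i^j\binom KjK^{-j}$, which tends to $i^j/j!$. The matrix $(i^j/j!)$ is invertible, being a rescaled Vandermonde matrix in the numbers $i^2$.

By Cauchy–Schwarz, using $\sigma$ changes an entry by at most $\|\Lambda_{a_i}(K)-\Lambda_{a_i}(\sigma)\|_2$. We have $E_0\Lambda_{a_i}(K)^4=(1+6a_i^2+a_i^4)^K\le e^{8k^2}$, and Kolmogorov's inequality gives $P_0(\sigma<K)\le C^{-2}$. Since $\Lambda_{a_i}$ is a martingale,

$$\|\Lambda_{a_i}(K)-\Lambda_{a_i}(\sigma)\|_2^2=E_0\big[(\Lambda_{a_i}(K)^2-\Lambda_{a_i}(\sigma)^2)\mathbf 1\{\sigma<K\}\big]\le e^{4k^2}/C.$$

Fix $C$ and $K_0$ large enough that $G$ is invertible with $\|G^{-1}\|\le A$ for all $K\ge K_0$. There are then numbers $\beta_i$, with $|\beta_i|\le A$, satisfying

$$\sum_iG_{ji}\beta_i=-\binom{n_0}{j}K^{(1-j)/2}\qquad(j=1,3,\dots,2k-1).\tag{10}$$

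2) *Define the source.*

Put $\rho=\theta/\sqrt K$. Start with the following queries:

- the signal;
- for each $i$, a mass $\rho|\beta_i|$ with bias $\mathrm{sign}(\beta_i)a_i$ and size $\sigma$;
- a mass $\rho\,e^{k(C+1)}\sum_i|\beta_i|$ of fair queries with size $\sigma$;
- fair queries with size $n_0$, carrying the remaining mass.

For small $\gamma$ the last mass is at least $2^{n_0}\theta$. Together with (9), this shows that the fair mass ending at any $(t,x)$ is at least the biased mass ending there. The fair mass is even in $x$, so $\nu_+$ is at most the biased mass. We may therefore apply Lemma 3, and we do so without a cut-off.

3) *Bound the sizes.*

For $t\ge K$, (6) gives $w_t(x)=E_0[W\mathbf 1\{X_t=x\}]$, where

$$W=W_0+\rho\sum_i\beta_i\big(\Lambda_{a_i}(\sigma)-\Lambda_{-a_i}(\sigma)\big).$$

Flipping the labels changes the sign of $W$, so $W$ is orthogonal to $e_{j,K}$ for even $j$. For odd $j\le2k-1$, (10) gives

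$$E_0[We_{j,K}]=2\theta\binom{n_0}j+2\rho K^{j/2}\sum_iG_{ji}\beta_i=0.$$

By (7) and (9), $\|E_0[W\mid X_K]\|_2\le A\rho$. Lemma 4 with $d=2k+1$ now yields

$$P(n>t)\le\sum_x|w_t(x)|\le A\rho\,(K/t)^{k+1/2}\qquad(t\ge K).$$

For $n_0\le t<K$, the queries initially given size $\sigma$ have mass at most $A\rho$, and they contribute at most $A\rho$ to $\sum_x|w_t(x)|$. With (7), this gives $P(n>t)\le A\theta/\sqrt t$.

Since $k\ge\alpha$, (8) shows that

$$En^\alpha\le n_0^\alpha+A\theta K^{\alpha-1/2}=n_0^\alpha+A\gamma\le m$$

for small $\gamma$. In particular $n$ is almost surely finite, and Lemma 3(i) gives $\pi=\check\pi$.

4) *Bound the bias and the heterogeneity.*

The second group of queries contributes at most $A\rho/\sqrt K=A\theta/K$ to $E|a_q|$. Hence $\bar a\ge\theta/2$ if $K_0$ is large, and the heterogeneity is at most $A\gamma K^{-\alpha-1/2}$. Take $K=\max(K_0,\lceil h^{-2/(2\alpha+1)}\rceil)$ and $\gamma$ small. □

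*Proof of Theorem 1(b).* Lemma 2 applies to the source of Theorem 4 for every $r$ and $\tau$. Combine this with (5) and Theorem 3, using $\mathfrak P(0)\subseteq\mathfrak P(h)$. □

## 6. Case Study

We stay with the one-feature problem. Here the constraint $|f|\le1$ does not alter an SVM, because moving beyond $\pm1$ cannot reduce the hinge loss. Sections 6.1 and 6.2 take $n_0=1$.

### 6.1. Ranking SVM

Ranking SVM returns the sign of the pooled label sum, times a nonnegative factor. For an integer $N\ge4$, take a mass $p=\gamma N^{-\alpha}$ of queries with bias $-1$ and size $N$, and a mass $pN/2$ with bias $1$ and size 1. Let the rest be fair with size 1.

For small $\gamma$, this source lies in $\mathfrak P(h)$ with $h=2p$. It has $\bar a\ge pN/4$, but $EX_n=-pN/2$. For any choice of $\lambda$, the limiting excess risk is therefore at least of order $h^{1-1/\alpha}$. At $\alpha=2$ this is $h^{1/2}$, against the optimal $h^{3/5}$.

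### 6.2. IRSVM

Let every query have $P(y=1)=0.6$. Stop after the first label if it is negative, and otherwise take one more. Then

$$E[X_n/n]=-0.4+0.36<0.$$

For any choice of $\lambda$, IRSVM ranks in the wrong direction with probability tending to one, although all queries have the same distribution.

Moreover, the constant ranker $f=-1$ has stability zero, risk $1.2$, and expected empirical query-level risk $0.96$. So the generalization theorem of Lan et al. (2008) does not extend to stopped queries.

### 6.3. Size-weighted SVMs

A natural compromise is to minimize

$$\frac1r\sum_iv(n_i)\hat L(f;S_i)+\lambda\|f\|^2,\tag{11}$$

where $v\ge0$ and $\lambda>0$ may depend on all the parameters of the problem. The next theorem shows that this loses a power of $r\tau$.

**Theorem 5.** *If (11) has stability $\tau\in[1/r,1)$, its expected excess risk on some source in $\mathfrak P(0)$ is at least $(r\tau)^{-\frac{2\alpha-1}{2\alpha+1}}/A$.*

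*Proof.* Put $\bar v=v/(2\lambda)$. The output is the average of $\bar v(n)X_n/n$ over the queries, clipped to $[-1,1]$.

Consider $r-1$ queries with tied labels and one query with $t$ labels, all positive. Deleting the last query changes the output from $\min(1,\bar v(t)/r)$ to zero. Thus $\bar v(t)\le r\tau$ for every $t\ge n_0$.

Use the source from the proof of Theorem 3, with $K=\max(n_0,\lceil(r\tau)^{2/(2\alpha+1)}\rceil)$. If the terms of the queries cut off are replaced by zero, the clipped average is symmetric and has mean zero. Clipping is 1-Lipschitz, so Cauchy–Schwarz and (7) give

$$E\hat f\le\frac{r\tau}K\sum_x|x|\,|w_K(x)|\le\frac{Ar\tau\theta}K\le A\gamma.$$

For small $\gamma$, the excess risk $\theta(1-E\hat f)$ is at least $\theta/2$. □

### 6.4. Keeping the Order

If the first associate of each query is marked, regularized minimization on these associates has stability $1/(\lambda r)$ and expected excess risk at most $\lambda+1/(\lambda r)$. This is the classical argument used in step 4 of Theorem 2 (Shalev-Shwartz et al., 2010). IRSVM has the same guarantee when $n$ is independent of the associates given $q$, because then $E\hat L(f;S)=R(f)$.

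In both cases $\lambda=r^{-1/2}+(r\tau)^{-1}$ gives the rate $r^{-1/2}+(r\tau)^{-1}$ for every $h$. This rate is optimal. The argument of Lemma 2, which also applies to ordered samples, shows this for constant size $n_0$ and the biases $1/(4\sqrt{n_0r})$ and $1/(2n_0r\tau)$.

**Remark 1.** *Take $\alpha=2$, $h=0$ and $\tau=r^{-1/2}$. The optimal rate is $r^{-1/2}$ when the order is kept and $r^{-3/8}$ when it is lost. Size-weighted SVMs cannot do better than $r^{-3/10}$.*

## 7. Conclusions

We have determined, up to constants, how accurately a query-level stable algorithm can learn from unordered queries whose sizes react to their labels. Stopping worsens the trade-off between stability and accuracy, and it turns heterogeneity into an error that no number of queries removes. Both costs disappear if the data record which associate was judged first.

Several questions remain. (1) Our constants depend on $n_0$ and $m$, and we have not determined the sharp dependence when all queries are large. (2) The choice of $c$ uses $\alpha$ and $h$, so an adaptive choice would be useful. (3) The lower bounds allow the stopping rule to depend on the query, and restricted judging protocols may admit better rates.
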